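# Learning Preference Distributions on Random Regular Graphs: A Sharp Threshold for the Number of Query Items

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many query items are needed to learn a distribution of user preferences on a graph when each user reports one exact shortest-path distance. The graph is a uniformly random $d$-regular graph on $n$ vertices with $d\ge3$ fixed, and the results hold with high probability. Put $L=\log_{d-1}n$. We prove that learning has a sharp threshold at $\frac{2(d-1)}{d}\frac nL$ items. With any fixed factor more items, suitably placed, $n^2\,\mathrm{polylog}\,n$ users suffice to reach any fixed small error in total variation. This is optimal up to logarithms even if every vertex is an item. With any fixed factor fewer items, every placement needs $n^{2+c}$ users for some $c>0$. Identifiability alone requires asymptotically between $n/L$ and $(1+1/\ln(d-1))\,n/L$ items, so it occurs strictly before the threshold when $d\ge6$. We also show that $\Theta(n/\log n)$ items are necessary and sufficient on every fixed-degree graph with a two-sided spectral gap and logarithmic girth.

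**Index Terms**—Preference learning, distribution learning, random regular graphs, sampling theory

## I. INTRODUCTION

We consider the problem, posed by Tatli, Nowak and Vinayak [1], of learning a population's preference distribution from *one distance query per user*. Each user sits at an unknown vertex of a known graph, is shown one item, and reports the distance to it. On a path, any two items identify the distribution [1]. On a complete graph, nearly every vertex must be an item. For other graphs, identifiability and recovery guarantees were left open in [1]. We address the question for almost all regular networks: *how many items make the distribution identifiable, and how many make it learnable from a near-optimal number of users?*

A random $d$-regular graph has diameter about $L=\log_{d-1}n$. Each item supplies about $L$ linear equations for $n$ unknowns, so at least about $n/L$ items are needed. It is not clear that even $o(n)$ items are enough. The spheres around different items overlap heavily, and matrix concentration inequalities lose a factor $\log n$, which is the entire saving being sought.

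**Our contributions.** For noiseless answers on random $d$-regular graphs, we show that the counting bound $n/L$ is attained up to a factor $1+1/\ln(d-1)$ (Theorem 1). We then prove a sharp threshold for learning at $\frac{2(d-1)}d\frac nL$ items (Theorems 2 and 3). For large $d$, learning at the optimal exponent therefore takes almost twice as many items as identifiability. When users report distances only up to a suitable logarithmic range, we determine both thresholds asymptotically exactly (Corollary 1). The order $n/\log n$ also holds on deterministic two-sided expanders of logarithmic girth (Corollary 2).

**Related works.** Metric dimension asks how many anchors locate a single vertex when all of its distances are observed together; see [2], and [3] for node localization on random regular graphs. Here answers to different items cannot be linked. The resulting linear system is closer to dynamical sampling, which observes powers of an operator at selected sites [4], [5]. Randomized guarantees in that area involve logarithmic oversampling [6]. We know of no earlier $o(n)$ bound on the number of items for random regular graphs.

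Several of our tools have known origins. The lower bound is a graph analogue of Landau's density condition [7]. Lemma 3 adapts the Hilbert–Schmidt method of quantum ergodicity on graphs [8], [9]. Lemma 4 builds on the barrier method of Batson, Spielman and Srivastava [10], randomized as in [11]; we use a matrix-valued potential to select whole blocks of equations. Theorem 1 uses polynomials with varying weights, an idea from potential theory [12].

Section II states the results and Section III proves them. Section IV gives the extensions, and Section V concludes.

## II. RANDOM REGULAR GRAPHS

### A. Problem Setup

Fix $d\ge3$. Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $[n]$, with $dn$ even. "With high probability" (w.h.p.) refers to $\mathcal G$ as $n\to\infty$. Put
$$q=d-1,\qquad L=\log_q n,\qquad \alpha_d=1+\frac1{\ln q},\qquad \beta_d=\frac{2q}{d}.$$

Let $D_r$ be the $0/1$ matrix of pairs at distance $r$, and let $S\subseteq[n]$ be the set of items. Each of $N$ users is drawn independently from an unknown distribution $p$ on $[n]$ and is shown one item $x\in S$. The answer equals $r$ with probability $(D_rp)(x)$.

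### B. Identifiability

We call $S$ *identifying* if the numbers $(D_rp)(x)$, for $x\in S$ and $r\ge0$, determine $p$ for every $p$. On a connected graph, this means that the sphere indicators $D_re_x$, $x\in S$, span $\mathbb R^n$.

**Theorem 1** (Identifiability). *Fix $\gamma>0$. W.h.p., the smallest identifying set has size between*
$$(1-\gamma)\frac nL\qquad\text{and}\qquad\big(\min\{\alpha_d,\beta_d\}+\gamma\big)\frac nL .$$

### C. Recovery Guarantees

Let $s_0=1$ and $s_r=dq^{r-1}$ for $r\ge1$. Assign $\lfloor N/|S|\rfloor$ users to each item, and let $\hat y_{x,r}$ be the observed frequency of answer $r$ at item $x$. We use a weighted version of the least-squares estimator of [1]:
$$\hat p\in\arg\min_{p'\ge0,\ \mathbf 1^Tp'=1}\ \sum_{x\in S}\sum_{r=0}^{R}\frac{\big((D_rp')(x)-\hat y_{x,r}\big)^2}{s_r}.\tag{1}$$

**Theorem 2** (Recovery above the threshold). *Fix $\gamma>0$. There is $C=C(d,\gamma)$ such that, w.h.p., there are a radius $R$ and a set $S$ with $|S|\le(\beta_d+\gamma)n/L$ for which the following holds. For every $p$ and every $\varepsilon\in(0,1)$, the estimator (1) satisfies $\mathbb E\,\mathrm{TV}(p,\hat p)\le\varepsilon$ whenever*
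$$N\ge n^2(\ln n)^C/\varepsilon^2 .$$

**Theorem 3** (Lower bounds). *Fix $\gamma>0$. There are $c,\varepsilon_0>0$, depending on $d$ and $\gamma$, such that w.h.p. the following holds for all $S$ and all $\varepsilon\le\varepsilon_0$. Suppose a procedure queries $N$ users with items from $S$, possibly adaptively, and has expected total variation error at most $\varepsilon$ for every $p$. Then:*

*(a) $N\ge c\,n^2/(\varepsilon^2\ln n)$;*

*(b) if $|S|\le(\beta_d-\gamma)n/L$, then $N\ge n^{2+c}/\varepsilon^2$.*

**Remark 1.** For $d\ge6$ we have $\alpha_d<\beta_d$. Between these constants, identifying sets exist, but each needs polynomially more users than the optimum.

The constant $\beta_d$ has a spectral meaning. Write adjacency eigenvalues as $2\sqrt q\cos\theta$. An item provides about $L/\pi$ well-conditioned equations per unit of $\theta$, while the density of eigenvalues peaks at $\beta_dn/\pi$.

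## III. PROOFS

Throughout, $n$ is large. The positive constants $C,c$ may change from line to line and depend only on $d$ and on parameters declared fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A. Preliminaries

Let $A$ be the adjacency matrix, and let $A_r(x,y)$ count non-backtracking walks of length $r$ from $x$ to $y$. Put
$$B_r=A_r/\sqrt{s_r},\qquad M_r=D_r/\sqrt{s_r}.$$
It is classical (see, e.g., [13]) that $B_r=\varphi_r(A)$, where $\varphi_0=1$ and
$$\varphi_r(\lambda)=\sqrt{q/d}\,\big(U_r-q^{-1}U_{r-2}\big)\big(\lambda/(2\sqrt q)\big),\qquad r\ge1.\tag{2}$$
Here $U_r(\cos\theta)=\sin((r+1)\theta)/\sin\theta$. We identify $\lambda=2\sqrt q\cos\theta\in\mathcal I:=[-2\sqrt q,2\sqrt q]$ with $\theta\in[0,\pi]$. The $\varphi_r$ are orthonormal for the Kesten–McKay law $\nu=w(\theta)\,d\theta/\pi$, where
$$w(\theta)=\frac{2dq\sin^2\theta}{(d-2)^2\cos^2\theta+d^2\sin^2\theta}=1-(q-1)\sum_{j\ge1}q^{-j}\cos2j\theta.\tag{3}$$
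Thus $w\asymp\sin^2\theta$ and $\max w=w(\pi/2)=\beta_d$. With $\psi=\arg(e^{i\theta}-q^{-1}e^{-i\theta})$, we have on $\mathcal I$
$$\varphi_r=\sqrt{2/w}\,\sin(r\theta+\psi)\quad(r\ge1),\qquad|\varphi_r|\le2(r+1).\tag{4}$$

Let $\circ$ denote the entrywise product. The $(x,y)$ entry of
$$E_{jl}=B_j\circ B_l-\mathbf 1_{\{j=l\}}A_j/s_j$$
is $(s_js_l)^{-1/2}$ times the number of ordered pairs of *distinct* non-backtracking walks from $x$ to $y$ with lengths $j$ and $l$. Let $n\tau_R$ be the sum of all entries of all $E_{jl}$ with $j,l\le R$. Then
$$\Big(\tfrac1n\operatorname{tr}B_jB_l\Big)_{j,l\le R}\preceq(1+\tau_R)I,\qquad\sum_{r\le R}\|B_r-M_r\|_F^2\le n\tau_R.\tag{5}$$
The first inequality holds because $A_j$ has row sums $s_j$. The second follows from the entrywise bound $(A_r-D_r)^2\le A_r(A_r-1)+A_r\sum_{l<r}A_l$.

**Lemma 1.** *W.h.p. the following hold.*

*(a) All eigenvalues of $A$ except the largest have modulus at most $d-c$.*

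*(b) The diameter is at most $L+O(\ln L)$.*

*(c) The distribution functions of $\nu$ and of the empirical eigenvalue law differ uniformly by at most $n^{-c}$.*

*(d) $\tau_r\le L^4q^r/n$ for all $r\le L$.*

*Proof.* Part (a) follows from [14], and (b) from [15]. Huang and Yau [16] show that every nontrivial eigenvalue lies within $n^{-c}$ of the corresponding quantile of $\nu$. This gives (c), since $\nu$ has a bounded density.

For (d) we use the configuration model and an exposure argument as in [17]. A non-backtracking walk of length $j$ from $x$ is specified by one of $s_j$ sequences of half-edge choices. Fix two distinct sequences of length at most $L$, and reveal the pairings they use. With probability $1-O(L^2/n)$, every newly revealed edge leads to a new vertex. The explored graph is then a tree, so the two walks end at different vertices. Hence
$$\mathbb E\tau_r\le \frac{CL^2}{n}\sum_{j,l\le r}\sqrt{s_js_l}\le \frac{CL^2q^r}{n}.$$
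Apply Markov's inequality and a union bound over $r$. Conditioning on simplicity costs only a constant factor. $\square$

The next two lemmas use only the following condition on a $d$-regular graph and a radius $R$, for some fixed $a>0$:

**(A)** All eigenvalues except the largest have modulus at most $d-a$; also $aL\le R\le L$ and $\tau_R\le n^{-a}$.

By Lemma 1, (A) holds w.h.p. when $cL\le R\le(1-c)L$. Let $P$ be the spectral projector of $A$ onto $\mathcal I$.

**Lemma 2** (Spectral edges). *(a) Under (A), $I-P$ has rank $O(n/L^3)$.*

*(b) Fix $C_0,c>0$. If $k\ge cL$ and $\sin\theta\le L^{-1/4}$, then $\sum_{r=1}^k\varphi_r^2\ge C_0k$.*

*Proof.* (a) By (2), $f=\sum_{r=1}^R(\pm1)^r\varphi_r$ is at least $cR^2$ when $\pm\lambda\ge2\sqrt q$. By (5), $\operatorname{tr}f(A)^2\le2nR$.

(b) We have $\sin^2t+\sin^2(t+j\theta)\ge\frac12\sin^2j\theta$. For fixed $j$, (4) therefore gives $\varphi_r^2+\varphi_{r+j}^2\ge c'j^2$ in this range of $\theta$, with $c'$ depending only on $d$. Sum over $r$ and take $j$ large. $\square$

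Call a matrix with $n$ rows *nearly spanning* if at least $n-O(n/L^3)$ of its singular values are at least $L^{-C}$. This property survives any perturbation of squared Frobenius norm at most $n^{1-c}$. Indeed, such a perturbation has at most $n^{1-c/2}$ singular values above $n^{-c/4}$, and Weyl's inequality applies.

### B. Sampling Blocks of Equations

Given matrices $V_x\in\mathbb R^{n\times k}$ for $x\in[n]$, write
$$T(H)=\frac1n\sum_xV_x^THV_x .$$
The first lemma says that most items see a given quadratic form in nearly the same way.

**Lemma 3** (Mixing). *Assume (A), and let $R'\le CR$. Let*
$$V_x=\omega(A)\,[B_1e_x,\dots,B_{R'}e_x]\,J,$$
*where $\|J\|\le1$ and $\omega$ is a real function with $|\omega|\le1$ that vanishes outside $\mathcal I$. Then for every symmetric $H$,*
$$\sum_x\|V_x^THV_x-T(H)\|_F^2\le C\|H\|_F^2+n^{1-c}\|H\|^2.\tag{6}$$

*Proof.* It suffices to treat $\omega(A)=P$ and $J=I$. We first prove that, whenever $\sum_xY_x=0$,
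$$\Big\|\sum_xV_xY_xV_x^T\Big\|_F^2\le C\sum_x\|Y_x\|_F^2+CR^2n\tau_R\max_x\|Y_x\|_F^2.\tag{7}$$

**Step I: Short walks.** Let $m=\lfloor R/4\rfloor$ and $Z_x=[B_1e_x,\dots,B_{2m}e_x]$. Expanding products of the $\varphi_r$ in the orthonormal basis gives
$$Z_x^TZ_y=\sum_{j\le4m}B_j(x,y)N_j,\qquad(N_j)_{rr'}=\int\varphi_r\varphi_{r'}\varphi_j\,d\nu .$$
By (4), $\|N_j\|\le2(j+1)$. Moreover,
$$\Big\|\sum_xZ_xY_xZ_x^T\Big\|_F^2=\sum_{j,l}\sum_{x,y}(B_j\circ B_l)(x,y)\,\langle Y_x,N_jY_yN_l\rangle .$$
Substitute $B_j\circ B_l=E_{jl}+\mathbf 1_{\{j=l\}}A_j/s_j$. The $E_{jl}$ contribute at most the last term of (7).

By (2) and the spectral gap, $A_j/s_j$ has norm at most $2(j+1)\varrho^j$ on $\mathbf 1^\perp$, for a fixed $\varrho<1$. Each entry of $Y_x$, as a function of $x$, lies in $\mathbf 1^\perp$. The remaining terms are thus at most
$$\sum_j8(j+1)^3\varrho^j\sum_x\|Y_x\|_F^2\le C\sum_x\|Y_x\|_F^2 .$$
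This proves (7) with $Z_x$ in place of $V_x$.

**Step II: Long walks.** For $1\le r\le m$ and $t\ge0$, formula (4) gives
$$\varphi_{tm+r}=U_{t-1}(\cos m\theta)\,\varphi_{m+r}-U_{t-2}(\cos m\theta)\,\varphi_r .$$
Only boundedly many $t$ occur, and the coefficients are bounded on $\mathcal I$. Hence $V_x=\sum_i\Psi_iZ_xJ_i$, a sum of $O(1)$ terms in which $\Psi_i$ and $J_i$ have bounded norm and do not depend on $x$. Applying Step I to each family $J_iY_xJ_{i'}^T$ proves (7).

**Step III: Duality.** Take $Y_x=V_x^THV_x-T(H)$, and let $\Sigma=\sum_x\|Y_x\|_F^2$. By (4), $\|Y_x\|_F\le CR^3\|H\|$. By (7),
$$\Sigma=\Big\langle H,\sum_xV_xY_xV_x^T\Big\rangle\le C\|H\|_F\big(\Sigma+n^{1-c}\|H\|^2\big)^{1/2}.$$
Either $\Sigma\le n^{1-c}\|H\|^2$ or $\Sigma\le C\|H\|_F^2$. $\square$

The next lemma selects blocks with no logarithmic loss and with leading constant one.

**Lemma 4** (Block sampling). *Let $P$ be an orthogonal projector of rank $n-O(n/L^3)$, and let $\kappa,k\in[cL,CL]$. Suppose that $V_x\in\mathbb R^{n\times k}$ satisfy (6) and*
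$$\sum_xV_xV_x^T=\kappa P,\qquad T(I)\preceq I.\tag{8}$$
*Then, for each fixed $\gamma>0$, there is a set $S$ with $|S|\le(1+\gamma)n/\kappa$ such that $[V_x]_{x\in S}$ is nearly spanning.*

*Proof.* We work on the range of $P$.

**Step I: A matrix-valued barrier.** Fix $b>1$ with $(b+1)/(b-1)\le1+\gamma/2$. Put
$$u=\kappa^{-1/8},\qquad\Delta=\frac{\kappa}{(b+1)n},\qquad u_t=\frac1{b-1}-t\Delta .$$
Let $t_*$ be the last $t$ with $u_t\ge u$. Then $t_*\le(1+\gamma/2)n/\kappa$ and $u_{t_*}\le2u$. Draw vertices $x_1,\dots,x_{t_*}$ independently and uniformly, and set
$$F_t=\sum_{i\le t}V_{x_i}V_{x_i}^T,\qquad G_t=(F_t+u_tI)^{-1}.$$
Initially $T(G_0)\preceq(b-1)I$. We show that this bound is nearly preserved.

Condition on the first $t<t_*$ draws, and suppose $\|T(G_t)\|\le b-\frac12$. Let $G=(F_t+u_{t+1}I)^{-1}$. Then $\|G\|\le1/u$ and
$$G\preceq G_t+\Delta G^2,\tag{9}$$
so $T(G)\preceq bI$. For $x=x_{t+1}$, the Woodbury identity gives
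$$G_{t+1}=G-GV_x(I+V_x^TGV_x)^{-1}V_x^TG.$$
Put $Y_x=V_x^TGV_x-T(G)$. The tangent-line bound for $1/y$ at $y=b+1$ yields
$$(I+V_x^TGV_x)^{-1}\succeq\frac{I}{b+1}-\frac{Y_x}{(b+1)^2}.\tag{10}$$

Fix a unit vector $v\in\mathbb R^k$, and let $\Omega=\sum_yV_yvv^TV_y^T$. Then $v^TT(X)v=\operatorname{tr}(\Omega X)/n$ for every $X$. By (8), $0\preceq\Omega\preceq\kappa I$ and $\operatorname{tr}\Omega\le n$. With $H=G\Omega G$, (8) and (10) give
$$\mathbb E_x\operatorname{tr}(\Omega G_{t+1})\le\operatorname{tr}(\Omega G)-\Delta\operatorname{tr}(\Omega G^2)+\big|\mathbb E_x\langle Y_x,V_x^THV_x\rangle\big|.$$
By (9), the first two terms total at most $\operatorname{tr}(\Omega G_t)$. Since $\mathbb E_xY_x=0$, we may subtract $T(H)$ inside the last term. Now apply Cauchy–Schwarz and (6), using
$$\|G\|_F^2\le nu^{-2},\qquad \|H\|_F^2\le\kappa nu^{-4},\qquad \|H\|\le\kappa u^{-2}.$$
The last term is at most $C\sqrt\kappa\,u^{-3}$. As $v$ was arbitrary,
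$$\mathbb E_xT(G_{t+1})\preceq T(G_t)+C\sqrt\kappa\,u^{-3}n^{-1}I .$$

Stop the process at $t_*$, or earlier when $\|T(G_t)\|>b-\frac12$. The accumulated drift is at most $C\kappa^{-1/8}I$. The matrix $G-G_{t+1}$ is positive semidefinite with trace at most $k/u$, so each martingale increment of $T(G_t)$ has Frobenius norm at most $2\kappa k/(nu)$. The stopped martingale therefore has mean square $o(1)$. Consequently $T(G_{t_*})\preceq bI$ with probability $1-o(1)$.

Also with probability $1-o(1)$, no vertex is drawn more than $L$ times. Fix an outcome with both properties. Let $\Pi_1$ be the spectral projector of $F_{t_*}$ onto $[0,u]$. Then $\Pi_1\preceq3uG_{t_*}$, so
$$T(\Pi_1)\preceq3buI.\tag{11}$$

**Step II: Shrinking the remaining subspace.** Suppose $\Pi_j\preceq\Pi_1$ is a projector of rank $n_j\ge n/\kappa^3$. Select each vertex independently with probability $\rho=\sqrt u/\kappa$, and let $F$ be the sum of $V_xV_x^T$ over the selected vertices. By (6), (11) and $\operatorname{tr}T(\Pi_j)=\kappa n_j/n$,
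$$\mathbb E\|\Pi_jF\Pi_j-\rho\kappa\Pi_j\|_F^2\le\rho\sum_x\|V_x^T\Pi_jV_x\|_F^2\le C\rho u\kappa\,n_j .$$
Within the range of $\Pi_j$, let $\Pi_{j+1}$ project onto the eigenvectors of $\Pi_jF\Pi_j$ with eigenvalue below $\rho\kappa/2$. With positive probability, at most $2\rho n$ vertices are selected and
$$n_{j+1}\le\frac{Cu}{\rho\kappa}\,n_j=C\kappa^{-1/16}n_j .$$
After at most 49 rounds the rank is below $n/\kappa^3$. These rounds add $o(n/\kappa)$ vertices.

**Step III: Combining the rounds.** Let $S$ consist of all chosen vertices, and put $\mathcal Q(\mu)=\sum_{x\in S}\|V_x^T\mu\|^2$. Step I gives $\|(I-\Pi_1)\mu\|^2\le(L/u)\mathcal Q(\mu)$. In round $j$ we have $\|F\|\le\kappa$, so
$$\tfrac{\rho\kappa}2\|(\Pi_j-\Pi_{j+1})\mu\|^2\le\langle\Pi_j\mu,F\Pi_j\mu\rangle\le2\mathcal Q(\mu)+2\kappa\|(I-\Pi_j)\mu\|^2.$$
By induction, $\|\mu\|^2\le L^C\mathcal Q(\mu)$ on the kernel of the last projector. This subspace has dimension $n-O(n/L^3)$. $\square$

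### C. Proof of Theorem 2

We show that (A) alone gives a suitable set of size at most $(\beta_d+\gamma/2)n/R$. The theorem follows by taking $R=\lfloor(1-\delta)L\rfloor$ with $\delta>0$ small and fixed.

**Step I: Almost all directions.** Let $K=\sum_{r=1}^R\varphi_r^2$. By (4), $K\ge(R-1/\sin\theta)/w$. Together with Lemma 2(b), this gives $K\ge(R-L^{1/4})/\beta_d$ throughout $\mathcal I$. Set
$$\kappa=\frac{R-L^{1/4}}{\beta_d(1+\tau_R)},\qquad\omega=\sqrt{\kappa/K}\;\mathbf 1_{\mathcal I},\qquad V_x=\omega(A)[B_1e_x,\dots,B_Re_x].$$
The first condition in (8) holds by construction. The second follows from (5) and $\omega^2\le1/(1+\tau_R)$.

Lemmas 2–4 give a set $S_0$ of size at most $(\beta_d+\gamma/3)n/R$ such that $[V_x]_{x\in S_0}$ is nearly spanning. Since $\|\omega(A)\|\le1$, the matrix $[B_re_x]_{x\in S_0,\,r\le R}$ is nearly spanning as well. By (5), so is $[M_re_x]_{x\in S_0,\,r\le R}$.

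**Step II: The remaining directions.** Let $\Pi$ project onto the left singular directions of this last matrix with singular value below $L^{-C}$. Its rank is $O(n/L^3)$. Form $S_1$ by including each vertex $v$ independently with probability
$$\pi_v=\min\{1,\ L^{-2}+16\,\Pi_{vv}\ln n\}.$$
Then $\mathbb E|S_1|=O(n/L^2)$.

We use the matrix Chernoff bound [18]: in dimension at most $n$, a sum of independent positive semidefinite matrices of norm at most $\sigma$, with mean $I$, is $\succeq I/2$ with probability at least $1-ne^{-1/(8\sigma)}$. Apply it on the range of $\Pi$ to $\sum_{v\in S_1}\Pi e_ve_v^T\Pi/\pi_v$ with $\sigma=1/(16\ln n)$, splitting the deterministic terms into small pieces. We obtain a set $S_1$ of size $O(n/L^2)$ such that, for all $\mu$,
$$\|\Pi\mu\|^2\le2L^2\sum_{v\in S_1}(\Pi\mu)(v)^2\le4L^2\Big(\sum_{v\in S_1}\mu(v)^2+\|(I-\Pi)\mu\|^2\Big).$$
Since $M_0=I$, the set $S=S_0\cup S_1$ satisfies
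$$\|\mu\|^2\le L^C\sum_{x\in S}\sum_{r=0}^R\frac{(D_r\mu)(x)^2}{s_r}\qquad\text{for all }\mu\in\mathbb R^n.\tag{12}$$

**Step III: Sampling error.** Let $N_0=\lfloor N/|S|\rfloor$. Since $\sum_x(D_rp)(x)\le s_r$, the objective in (1) has expectation at most $(R+1)/N_0$ at $p'=p$. Its value at $\hat p$ is no larger than at $p$. The triangle inequality and (12) give
$$\mathbb E\|\hat p-p\|^2\le4L^C(R+1)/N_0.$$
Finally, $\mathrm{TV}(p,\hat p)\le\sqrt n\,\|\hat p-p\|$. So $N_0\ge n(\ln n)^C/\varepsilon^2$ suffices. $\square$

### D. Proof of Theorem 1

The spheres around one item sum to $\mathbf 1$. All the spheres therefore span at most $1+|S|\operatorname{diam}\mathcal G$ dimensions, and Lemma 1(b) gives the lower bound. The upper bound with $\beta_d$ follows from (12).

To reach $\alpha_d$, we reweight the spectrum so that each item's equations are distributed in proportion to $w$. Fix a small $\gamma>0$.

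**Step I: The weight.** For $|a|<1$, let $\mathcal P_a(\theta)=(1-|a|^2)/|e^{i\theta}-a|^2$. Let $a=\rho e^{it}$, where $\rho<1$ and $t$ has density $w(t)/2\pi$ on $[-\pi,\pi]$. Then $\mathbb E\mathcal P_a\to w$ uniformly as $\rho\to1$. By (3), for $|z|\le1$,
$$\mathbb E\ln|1-\bar az|^2=\Phi(\rho z),\qquad\Phi(z)=-\tfrac{q-1}2\ln|1-z^2/q|.$$
Moreover,
$$\max_{|z|\le q^{-1/2}}\Phi-\min_{|z|\le1}\Phi=\tfrac{q-1}2\ln\tfrac q{q-1}<\tfrac12 .$$

Fix $\rho$ close to $1$, mix the law of $a$ with an atom of mass $\gamma$ at $0$, and approximate the mixture by a finite list. We obtain a fixed conjugation-invariant list $a_1=0,a_2,\dots,a_m$, with $|a_j|\le\rho$, such that $h_0(z)=\prod_j(1-\bar a_jz)$ satisfies
$$\frac1m\sum_j\mathcal P_{a_j}\ge(1-\gamma)w,\qquad\max_{|z|=q^{-1/2}}|h_0|^2\le e^{m/2}\min_{|z|=1}|h_0|^2.\tag{13}$$
Let $R=km$ be any multiple of $m$ with $cL\le R\le(1-\gamma)L/\alpha_d$. Then $(eq)^R\le n^{1-\gamma}$. Put $h=h_0^k$, a real polynomial.

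**Step II: Balanced functions.** The function $\mathcal B(z)=z^Rh(1/z)/h(z)$ is a Blaschke product of degree $R$. Its model space in the Hardy space $H^2$ is $\{Q/h:\deg Q<R\}$, with reproducing kernel
$$\frac{1-\mathcal B(z)\overline{\mathcal B(\zeta)}}{1-z\bar\zeta};$$
see [19]. Choose an orthonormal basis $g_i=Q_i/h$, $1\le i\le R$, with real coefficients. Because $a_1=0$, we may take it to contain $1,z,\dots,z^{k-1}$. At $z=e^{i\theta}$, evaluating the kernel at $\zeta=z$ and $\zeta=\bar z$ gives
$$\sum_i|g_i|^2=k\sum_j\mathcal P_{a_j}\ge(1-\gamma)Rw,\qquad\Big|\sum_ig_i^2\Big|\le\frac1{\sin\theta}.$$

Write $zg_i(z)=\sum_{r\ge1}J_{ri}z^r$, and define on $\mathcal I$
$$f_i=\sum_{r\ge1}J_{ri}\varphi_r=\sqrt{2/w}\;\operatorname{Im}\big(e^{i\psi}zg_i(z)\big).$$
Then $\sum_if_i^2\ge(1-\gamma)R-1/(w\sin\theta)$. The family includes $\varphi_1,\dots,\varphi_k$, so Lemma 2(b) covers the range $\sin\theta\le L^{-1/4}$. Hence $\sum_if_i^2\ge(1-2\gamma)R$ throughout $\mathcal I$.

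Both $Q_i/h$ and $z^{R-1}Q_i(1/z)/h$ have $H^2$-norm one. On any fixed circle, it follows that
$$|Q_i(z)|\le C|h(z)|\ \text{ if }|z|<1,\qquad|Q_i(z)|\le C|z|^R|h(1/z)|\ \text{ if }|z|>1.\tag{14}$$
In particular, $|g_i|\le C^R$ on a fixed circle of radius between $1$ and $1/\rho$. By Cauchy's estimate, truncating the series for $f_i$ at a suitable $R'=O(R)$ gives polynomials $\tilde f_i$ with $|\tilde f_i-f_i|\le1/n$ on $\mathcal I$.

**Step III: Choosing the items.** Let $J=(J_{ri})_{r\le R',\,i\le R}$, so that $\|J\|\le1$. Set
$$\kappa=(1-4\gamma)R,\qquad\omega=\Big(\kappa\Big/\sum_i\tilde f_i^2\Big)^{1/2}\mathbf 1_{\mathcal I},$$
and define $V_x$ as in Lemma 3. Then $\omega^2\le1-\gamma$ and $\sum_xV_xV_x^T=\kappa P$.

For a unit vector $v$, the polynomial $f=\sum_iv_i\tilde f_i$ has $\int f^2d\nu\le1$, and $f^2\mathbf 1_{\mathcal I}$ has total variation at most $L^C$. Lemma 1(c) gives $\frac1n\operatorname{tr}(Pf(A)^2)\le1+o(1)$. Hence $T(I)\preceq I$. Lemma 4 provides $S$ with $|S|\le(1+\gamma)n/\kappa$ such that $[V_x]_{x\in S}$ is nearly spanning.

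**Step IV: Returning to spheres.** Let $W(\theta)=|h(e^{i\theta})|^2$ and $h_*=\max_{|z|=q^{-1/2}}|h|^2$. Write
$$zQ_i(z)h(1/z)=\sum_{|j|\le R}b_{ij}z^j,\qquad\text{so that}\qquad Wf_i=\sum_{|j|\le R}b_{ij}\sqrt{2/w}\,\sin(j\theta+\psi).$$
By (14), and because $|\mathcal B|\le1$ in the disc, this Laurent polynomial has modulus at most $Ch_*q^{R/2}$ on both circles $|z|=q^{\pm1/2}$. Therefore $|b_{ij}|\le Ch_*q^{(R-|j|)/2}$.

For every integer $j$, the function $\sqrt{2/w}\,\sin(j\theta+\psi)$ is a polynomial in $\lambda$ of degree at most $|j|$, with $L^2(\nu)$-norm at most $\sqrt2$. It follows that
$$Wf_i=\sum_{r=0}^Rc_{ir}\varphi_r,\qquad|c_{ir}|\le Ch_*q^{(R-r)/2}.$$

Let $\Lambda=(\omega/W)(A)$, with $\omega/W$ set to zero outside $\mathcal I$. By (13), $h_*\|\Lambda\|\le e^{R/2}$. By (5) and Lemma 1(d), $\|B_r-M_r\|_F\le L^2q^{r/2}$. Thus
$$\Big\|\Lambda\sum_{r\le R}c_{ir}M_r-(\omega\tilde f_i)(A)\Big\|_F\le CL^3(eq)^{R/2}\le CL^3n^{(1-\gamma)/2}.$$

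The $i$th column of $V_x$ is $(\omega\tilde f_i)(A)e_x$. Replace it by $\Lambda\sum_rc_{ir}M_re_x$, for all $i$ and all $x\in S$. The resulting matrix is still nearly spanning, and its columns are images under $\Lambda$ of combinations of sphere indicators. The spheres of radius at most $R$ around $S$ therefore span $n-O(n/L^3)$ dimensions.

Adding $O(n/L^3)$ items completes the span through their spheres of radius zero. In total we use $(1+O(\gamma))n/R$ items. Take $R$ maximal and $\gamma$ small. $\square$

### E. Proof of Theorem 3

Each item $x$ partitions $[n]$ into nonempty *answer classes* $\mathcal C$, here the spheres around $x$.

**Lemma 5.** *Fix $c_0>0$. Let $\Pi$ be an orthogonal projector of rank $k\ge c_0n$ with $\Pi\mathbf 1=0$. Suppose that the answer classes of every $x\in S$ satisfy $\sum_{\mathcal C}\|\Pi\mathbf 1_{\mathcal C}\|^2/|\mathcal C|\le\xi$. Then worst-case expected error at most $\varepsilon$, where $\varepsilon\le c_0/400$, requires $N\ge cn^2/(\xi\varepsilon^2)$.*

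*Proof.* Put $\sigma=100\varepsilon/c_0\le\frac14$. Let $\zeta_1,\dots,\zeta_n$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. With $\bar\zeta$ their average, set
$$p=\big(\mathbf 1+\sigma(\zeta-\bar\zeta\mathbf 1)\big)/n .$$
Every entry of $p$ is at least $1/(2n)$.

Consider the Fisher information about $\zeta$, summed over an orthonormal basis of the range of $\Pi$. One answer contributes
$$\sum_{\mathcal C}\frac{\sigma^2\|\Pi\mathbf 1_{\mathcal C}\|^2}{n^2\,p(\mathcal C)}\le\frac{2\sigma^2\xi}n .$$
Conditional Fisher informations add, also for adaptive queries. The van Trees inequality [20] in each basis direction, followed by Jensen's inequality, gives for any estimator $\hat\zeta$
$$\mathbb E\|\Pi(\hat\zeta-\zeta)\|^2\ge\frac{k^2}{\pi^2k+2\sigma^2\xi N/n}.$$
If $N\le kn/(\sigma^2\xi)$, the right side is at least $k/12$.

Given $\hat p$, let $\hat\zeta$ be $(n\hat p-\mathbf 1)/\sigma$ with its entries clipped to $[-2,2]$. The vector $e=\hat\zeta-(\zeta-\bar\zeta\mathbf 1)$ has entries bounded by $4$, and $\Pi e=\Pi(\hat\zeta-\zeta)$. Hence
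$$\mathbb E\,\mathrm{TV}(p,\hat p)\ge\frac\sigma{2n}\mathbb E\|e\|_1\ge\frac{\sigma}{8n}\mathbb E\|\Pi e\|^2\ge\frac{\sigma k}{96n}>\varepsilon.\qquad\square$$

Part (a) follows with $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $\xi=\operatorname{diam}\mathcal G+1$. For (b), we construct a projector with $\xi=n^{-c}$.

**Step I: The central band.** Fix $\eta\in(0,1)$ such that $w\ge\beta_d-\gamma/2$ on the band $|\theta-\pi/2|\le\eta$. By Lemma 1(c), the band contains at least $\frac{2\eta}\pi(\beta_d-\gamma/2)n-o(n)$ eigenvalues. Fix a small $\delta>0$, and put
$$R=\lfloor(1-\delta)L\rfloor,\qquad k=\lfloor L\rfloor,\qquad m=k-R-1.$$

For $r\le R$, the function $t_r(\theta)=\varphi_r\sin\theta$ is a trigonometric polynomial of degree at most $R+1$, bounded by $2$. Let $\theta_j=2\pi j/(2k+1)$, and let $\mathcal D$ be the Dirichlet kernel of degree $k$, normalized by $\mathcal D(0)=1$. Interpolating $s\mapsto t_r(s)\cos^{2m}((\theta-s)/2)$ at these nodes gives
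$$t_r(\theta)=\sum_{j=0}^{2k}t_r(\theta_j)\cos^{2m}\!\Big(\frac{\theta-\theta_j}2\Big)\mathcal D(\theta-\theta_j).$$

For $\theta$ in the band, the nodes at circular distance more than $(1+\delta)\eta$ from $\pi/2$ contribute at most $CL\cos^{2m}(\delta\eta/2)\le n^{-c}$. So, on the band, all of $\varphi_0,\dots,\varphi_R$ lie uniformly within $n^{-c}$ of one space $\mathcal F$ of functions with
$$\dim\mathcal F\le\tfrac{2\eta}\pi(1+\delta)L+O(1).$$
Extend these functions by zero outside the band.

**Step II: The projector.** Condition (A) holds for $R$ with some $a>0$. Call a pair $(x,r)$ with $r\le R$ *bad* if $\|(B_r-M_r)e_x\|>n^{-a/4}$. By (5), there are $o(n)$ bad pairs. Let $\Pi$ project onto the orthogonal complement of the span of:

- all eigenvectors outside the band, including $\mathbf 1$;
- all vectors $f(A)e_x$ with $f\in\mathcal F$ and $x\in S$;
- all vectors $D_re_x$ with $x\in S$ for which $r>R$ or $(x,r)$ is bad.

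By Lemma 1(b), the third family has at most $\beta_d\delta n+o(n)$ nonzero members. Therefore
$$\frac{\operatorname{rank}\Pi}{n}\ge\frac{2\eta}\pi\Big[\beta_d-\frac\gamma2-(1+\delta)(\beta_d-\gamma)\Big]-\beta_d\delta-o(1).$$
For $\delta$ small enough, this is at least some $c_0>0$ independent of $S$.

Consider a sphere outside the third family. Step I gives $\|\Pi B_re_x\|\le n^{-c}$, and hence $\|\Pi M_re_x\|\le n^{-c}$ after decreasing $c$. Also $\|M_re_x\|\ge\frac12$, because $\|B_re_x\|\ge1$. Thus every answer class satisfies $\|\Pi\mathbf 1_{\mathcal C}\|^2/|\mathcal C|\le n^{-c}$. Each item has $O(L)$ classes, so Lemma 5 proves (b). $\square$

## IV. EXTENSIONS TO LIMITED RANGE AND EXPANDERS

### A. Limited Range

Suppose that users resolve distances only up to $\ell$, so that the answer is $\min\{\mathrm{dist},\ell+1\}$. For the following ranges, both thresholds are asymptotically exact, and they differ for every $d\ge3$.

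**Corollary 1.** *Fix $0<\chi<1/\alpha_d$ and $\gamma>0$, and let $\ell=\lfloor\chi L\rfloor$. On a random $d$-regular graph, w.h.p. the smallest identifying set for these answers has size between $(1-\gamma)n/\ell$ and $(1+\gamma)n/\ell$. Theorems 2 and 3 hold with $n/\ell$ in place of $n/L$.*

*Proof.* The answer classes span at most $1+(\ell+1)|S|$ dimensions, which gives the lower bound. For the upper bound, use Section III-D with $R$ the largest multiple of $m$ not exceeding $\ell$. For recovery, use Section III-C with $R=\ell$.

In Section III-E, take $R=\ell$ and $k=\lfloor(1+\delta)\ell\rfloor$, so that $\dim\mathcal F\le\frac{2\eta}{\pi}(1+\delta)^2\ell+O(1)$. Replace the spheres of radius greater than $R$ by the single out-of-range class of each item. The rest is unchanged. $\square$

### B. Deterministic Expanders

**Corollary 2.** *Fix $d\ge3$ and $a>0$. Consider $d$-regular graphs on $n$ vertices with girth at least $a\ln n$, in which all eigenvalues except the largest have modulus at most $d-a$. The smallest identifying set has size $\Theta(n/\log n)$. Some set of this order allows expected total variation error at most $\varepsilon$ with $n^2(\ln n)^C/\varepsilon^2$ users.*

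*Proof.* Take $R\asymp\ln n$ with $R\le L$ and $2R$ less than the girth. Then $\tau_R=0$, so (A) holds and Section III-C applies. The spectral gap gives diameter $O(\log n)$, and the counting bound supplies the converse. $\square$

## V. CONCLUSION AND FUTURE WORK

On random $d$-regular graphs with exact distance answers, learning from $n^{2+o(1)}$ users has a sharp threshold at $\beta_dn/L$ items. For $d\ge6$, the measurement matrix can have full rank strictly below this threshold, so full rank alone is not an adequate criterion for choosing items.

Three questions remain open. We have not determined the exact identifiability constant for unlimited range, although Corollary 1 suggests that it is $1$. Our bounds on the number of users above the threshold differ by a power of $\log n$. Finally, we have not studied how noise in the answers moves the threshold.
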